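\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noline,noend,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Regret for Batch Linear Bandits and\\ Boosting Distributional Optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constant factors, the minimax expected regret of batch linear contextual bandits with stochastic contexts, for every dimension $d$, number of arms $K$, horizon $T$ and number of batches $M$. The bounds of Ruan, Yang and Zhou and of later work were tight only up to polylogarithmic factors. In particular, $\log_2\log_2T+O(1)$ batches on a fixed grid give regret $O(\sqrt{dT\min\{\log K,d\}})$, which no fully adaptive learner can improve. Our lower bound allows adaptively chosen batch sizes, so this freedom is worth at most a constant factor. The main tool is a boosting algorithm that learns a distributional optimal design from samples. Its analysis uses no matrix concentration, no elliptical potential and no bound on the norms of the context vectors.
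\end{abstract}

\section{Introduction}

A learner that revises its policy only a few times is easy to deploy and to run in parallel. Ruan, Yang and Zhou \cite{RYZ} showed that this restriction is cheap for linear bandits with stochastic contexts: $O(\log\log T)$ batches bring the regret within polylogarithmic factors of the optimum. Zhang, Ji and Zhou \cite{ZJZ} then found the best regret for each number of batches, again up to polylogarithmic factors. These factors hide the place where batching stops having a cost. With $\log\log T-\log\log\log T$ batches, for example, the whole price of batching is itself polylogarithmic. This leaves the following question.
\begin{quote}
\emph{What is the exact order of the best regret with $M$ batches, and when does it equal that of a fully adaptive learner?}
\end{quote}
We answer this question for all values of the parameters.

\paragraph{Linear Contextual Bandits.} In each of $T$ time steps, the learner receives a set of at most $K$ vectors in $\R^d$, drawn independently from an unknown distribution $\cD$. It plays one vector $x$ and earns a noisy reward with mean $\ip{x}{\theta}$, where $\theta$ is unknown. Its regret is the expected reward lost against a player who knows $\theta$.

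\paragraph{Batch Learning.} The time steps are split into $M$ batches. One policy is used throughout a batch, and it may depend only on earlier batches. The endpoints of the batches are either fixed in advance (a \emph{static grid}) or chosen as the game proceeds (an \emph{adaptive grid}). Our algorithm uses a static grid, and our lower bound holds for adaptive grids.

\paragraph{Distributional Optimal Design.} A G-optimal design \cite{KW} samples from a fixed set of vectors so that least squares predicts all of them well. The distributional version, introduced in \cite{RYZ}, asks for a rule that does this for a random set $X\sim\cD$. A batch learner has to learn such a rule from a short batch and then run it in a much longer one. This step is a main source of logarithmic losses in earlier work.

\subsection{Our Contributions}

Throughout, $\log$ is the base-2 logarithm, and
\[
\ell=\min\{\log K,d\},\qquad r=\min\{K,d\},\qquad h=d\ell,\qquad \beta=r/\ell\ge1,\qquad \tau=T/h .
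\]
Let $\Phi_M=T$ if $M=1$ or $T\le h$. Otherwise let
\begin{equation}\label{eq:rate}
\Phi_M=h\cdot\min\Big\{\tau^{\frac{1}{2-2^{2-M}}},\ \big(\beta^{2^{1-M}}\tau\big)^{\frac{1}{2-2^{1-M}}}\Big\}.
\end{equation}
The only boundedness assumption is that mean rewards lie in $[-1,1]$. The notations $O,\Omega,\Theta$ hide universal constants, which do not depend on $d$, $K$, $T$ or $M$.

\begin{description}
\item[(C1)] (Theorem~\ref{thm:main}) For all $d,T,M\ge1$ and $K\ge2$, an efficient algorithm with a static grid of at most $M$ batches has regret $O(\Phi_M)$.
\item[(C2)] (Theorem~\ref{thm:lb}) Every $M$-batch learner has worst-case regret $\Omega(\Phi_M)$, even with an adaptive grid. The minimax regret is therefore $\Theta(\Phi_M)$.
\item[(C3)] (Corollary~\ref{cor:loglog}) For $T>h$, the minimax regret of fully adaptive learners is $\Theta(\sqrt{dT\min\{\log K,d\}})$. This order is attained with $\lceil\log\log(4T/h)\rceil$ batches, and that number is optimal up to an additive constant.
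\item[(C4)] (Theorem~\ref{thm:design}) From $m$ samples of $\cD$ one can learn a design such that, after $n\ge m$ plays, the expected largest confidence width in a fresh context set is $O(\sqrt{h/n}+h/m)$.
\end{description}

\begin{table}[h]
\centering\small
\caption{Regret bounds with $O(\log\log T)$ batches and stochastic contexts. The explicit form of the bound of \cite{ZJZ} is the one tabulated in \cite{YO}.}
\label{tab:results}
\begin{tabular}{|l|l|l|}
\hline
Work & Order of the regret bound & Remark\\\hline
Ruan et al.\ \cite{RYZ} & $\sqrt{dT\log d\log(dKT)}\,\log\log T$ & needs $T\ge d^{32}\,\mathrm{polylog}\,d$\\
Zhang et al.\ \cite{ZJZ} & $\sqrt{dT\log T\log(dKT)}\,\log(dT)\log\log T$ & all $T\ge d$\\
Hanna et al.\ \cite{HYFa} & $d\sqrt{T\log T}\,\log\log T$ & time exponential in $d$\\
Yu and Oh \cite{YO} & $\sqrt{dT\min\{\log(KT),d+\log T\}\log d\log\log T}$ & policy varies in a batch\\\hline
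This paper & $\sqrt{dT\min\{\log K,d\}}$ & tight for all $T\ge h$\\\hline
\end{tabular}
\end{table}

\paragraph{Comparison with \cite{RYZ} and \cite{ZJZ}.} As Table~\ref{tab:results} shows, (C3) removes the factors $\log d$, $\log T$ and $\log\log T$ from the main theorem of \cite{RYZ}. It also removes that theorem's conditions on $T$ and on the norms of the vectors.

The polynomial part of \eqref{eq:rate}, including its two regimes, is due to \cite{ZJZ}. Their upper and lower bounds differ by polylogarithmic factors in $T$, $d$ and $K$. We close this gap, which also identifies the exact dependence on $K$. Corollary~\ref{cor:aware} closes the corresponding gap in their context-aware model.

Our guarantees concern expected regret. We do not prove tail bounds such as those of \cite{HYFa}, and our constants are large. Under the stronger normalization $\|x\|_2,\|\theta\|_2\le1$ of \cite{RYZ}, our upper bound always applies, and we prove the matching lower bound for $T\ge d^5$.

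\subsection{Additional Related Works}

Batched multi-armed bandits were studied by Perchet et al.\ \cite{PRCS} and Gao et al.\ \cite{GHRZ}. The adaptive-grid lower bound of \cite{GHRZ} loses a factor $M^2$, and ours loses no such factor. Han et al.\ \cite{Han} treated batches with Gaussian and with adversarial contexts. Zanette et al.\ \cite{ZDLB} and Zhang et al.\ \cite{ZJZ} learn exploration policies by simulating LinUCB without rewards. The latter obtain a bound of the shape in (C4), with extra polylogarithmic factors.

Without a batch constraint, Li, Wang and Zhou \cite{LWZ} proved a lower bound of $\Omega(\sqrt{dT\log T\log K})$ for obliviously chosen contexts, when $K\le2^{d/2}$ and $T$ is large. By (C3), stochastic contexts are strictly easier. For a \emph{fixed} action set, $O(d\sqrt T)$ regret is known without a batch constraint; see Gopalan \cite{Gop} and the references there. For general stochastic contexts, we know of no earlier bound of the order in (C3), even for fully adaptive learners.

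\section{Technical Overview}

\subsection{The Batch Algorithm}

\paragraph{Soft Elimination in Expectation.} Discarding an arm for good requires high confidence, and high confidence costs a logarithm. We never discard arms. A proposed arm is instead accepted with probability inversely proportional to its estimated gap. Inverse gap weighting goes back to Abe and Long \cite{AL}, and Simchi-Levi and Xu \cite{SX} used it with few updates. Computing a design on arms rescaled by their gaps appears in \cite{ZFLM,HYFb}.

We track one number: the expectation of the largest prediction error in a context set, after half of each arm's gap is subtracted. A closely related offset is used in \cite{Gop} for a fixed action set. This number obeys a linear recursion, so no union bound over time steps or batches is needed.

\paragraph{Boosting the Design.} If $s$ vectors are sampled with any policy, then a fresh vector from the same policy has expected truncated variance $O(d/s)$. This is the standard leave-one-out bound for leverage scores \cite{FW,CLM}. It covers a typical arm of the policy, whereas we need to cover every arm.

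We treat this bound as a weak learner and boost it \cite{FS}. In each round, and separately inside every context set, we double the weights of the poorly covered arms. After $O(\ell)$ rounds, every arm has been covered in most rounds. For a single fixed set, reweighting by leverage scores is a known way to compute optimal designs \cite{CCLY}.

It remains to transfer the guarantee from the training data to the next batch. We do this one arm and one round at a time, using concavity and a comparison of two identically distributed numbers. Each comparison succeeds with probability at least $1/4$, and the boosting rounds amplify this probability at no further cost.

\paragraph{The Grid.} The usual grid gives every batch the same regret and so loses a factor $M$. We give batch $k$ a share proportional to $2^{k-M}$. Shrinking batch $k$ by a factor $c$ shortens the reachable horizon only by a factor $c^{2^{k-M}}$. The product of these losses is bounded by a constant.

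\subsection{The Lower Bound}

As in \cite{GHRZ}, we find a batch that starts early and ends late. An adaptive learner could estimate the size of $\theta$ and choose its grid accordingly. We therefore let each coordinate of $\theta$ draw its own scale, and we identify a bad batch separately for each coordinate. Geometric probabilities for the scales avoid any loss in $M$. The extra cost of the first batch comes from hiding informative arms among shared decoys, a phenomenon identified in \cite{ZDLB,ZJZ}.

\section{Preliminaries}

\paragraph{Linear Contextual Bandits.} An instance consists of $\theta\in\R^d$ and a distribution $\cD$ over nonempty sets $X\subset\R^d$ with $|X|\le K$. Almost surely, $|\ip{x}{\theta}|\le1$ for all $x\in X$. (To obtain exactly $K$ indexed arms, sort the set and repeat an element.) At time $t$ the learner sees an independent $X_t\sim\cD$, plays $x_t\in X_t$, and earns $y_t=\ip{x_t}{\theta}+\xi_t$. The noises are independent of each other, of the contexts and of the learner's random seed. They satisfy $\E e^{z\xi_t}\le e^{z^2/2}$ for all real $z$. The gap of an arm and the regret are
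\[
\Delta(X,x)=\max_{x'\in X}\ip{x'-x}{\theta}\in[0,2],\qquad R^T=\E\sum_{t=1}^T\Delta(X_t,x_t).
\]

\paragraph{Models for Batch Learning.} A \emph{policy} maps each set $X$ to a distribution on $X$. A grid is a sequence of integers $0=\cT_0\le\cT_1\le\dots\le\cT_M=T$, and batch $k$ consists of the steps in $(\cT_{k-1},\cT_k]$. The policy of batch $k$ is a function of the seed and the data of the earlier batches. With an adaptive grid, so is $\cT_k$. In the \emph{context-aware} variant of \cite{ZJZ}, the learner sees the context sets of batch $k$ after choosing $\cT_k$ and before choosing the policy. This variant appears only in Corollary~\ref{cor:aware}.

\paragraph{Variance and Information.} For a positive semidefinite matrix $A$, let
\[
\sigma_A(x)=\sup\{\ip{v}{x}^2: v^\top Av\le1\}.
\]
This equals $x^\top A^+x$ if $x$ is in the range of $A$, where $A^+$ is the pseudoinverse, and it equals $\infty$ otherwise. It is nonincreasing in $A$. For $0\le z<\infty$,
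\begin{equation}\label{eq:order}
\sigma_A(x)\le z\iff xx^\top\preceq zA .
\end{equation}
For $x\ne0$, the quantity $\psi_A(x)=1/\sigma_A(x)=\inf\{v^\top Av:\ip{v}{x}=1\}$ is finite. As an infimum of linear functions, it is concave and positively homogeneous in $A$.

\paragraph{The Rate.} Both of our bounds use the following description of $\Phi_M$.

\begin{fact}\label{fact:rate}
Let $M\ge2$ and $\tau>1$. Put $a=\Phi_M/h$, $b=a\min\{a,\beta\}$, $u_1=a$, and $u_k=a^2b^{-2^{1-k}}$ for $2\le k\le M$. Then
\begin{enumerate}
\item[(a)] $\tau^{1/(2^{M+1}-2)}\le\Phi_M/\sqrt{hT}\le\tau^{1/(2^M-2)}$;
\item[(b)] $u_2=a\max\{1,\sqrt{a/\beta}\}$, and $u_k=a\sqrt{u_{k-1}}$ for $k\ge3$;
\item[(c)] $1<a=u_1\le u_2\le\dots\le u_M=\tau\le a^2$.
\end{enumerate}
\end{fact}
\begin{proof}
The two exponents of $\tau$ in \eqref{eq:rate} equal $\frac12+\frac1{2^M-2}$ and $\frac12+\frac1{2^{M+1}-2}$. With $\beta\ge1$, this gives (a), and hence $a>1$ and $1<b\le a^2$. Item (b) and the inequalities in (c) follow from the definition of $u_k$. Finally,
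\[
u_M=\max\{a^{2-2^{2-M}},\ a^{2-2^{1-M}}\beta^{-2^{1-M}}\}.
\]
Both terms increase with $a$, and \eqref{eq:rate} takes $a$ to be the first point at which one of them reaches $\tau$. Hence $u_M=\tau$.
\end{proof}

\section{Soft Elimination Framework and the First Batch}\label{sec:framework}

A \emph{predictor} is a function $f:\R^d\to[-1,1]$. Its estimated gaps are $\hat\Delta_f(X,x)=\max_{x'\in X}f(x')-f(x)$, and an arm with estimated gap $0$ is \emph{greedy}. The \emph{least-squares predictor} of a list of observations $(x_t,y_t)$ is the map $x\mapsto\ip{x}{\hat\theta}$ clipped to $[-1,1]$, where $\hat\theta=(\sum_tx_tx_t^\top)^+\sum_ty_tx_t$. It is identically zero for the empty list. For every arm $x$ it satisfies
\begin{equation}\label{eq:clip}
|f(x)-\ip{x}{\theta}|\le\min\{2,|\ip{x}{\hat\theta-\theta}|\}.
\end{equation}

\begin{defn}[Offset error]
The \emph{offset error} of $f$ on $X$ is
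\[
E_f(X)=\max_{x\in X}\Big\{|f(x)-\ip{x}{\theta}|-\tfrac12\Delta(X,x)\Big\}\in[0,2].
\]
A random predictor $f$ is \emph{$\epsilon$-accurate} if $\E\,E_f(X)\le\epsilon$. The expectation is over both $f$ and an independent $X\sim\cD$.
\end{defn}

\begin{defn}[Soft elimination]
Given $f$ and $\epsilon>0$, let
\[
w_{f,\epsilon}(X,x)=\frac{\epsilon}{\epsilon+\hat\Delta_f(X,x)} .
\]
For a policy $\pi$, the policy $\mathrm{Soft}(f,\epsilon,\pi)$ draws a proposal $x\sim\pi(X)$. With probability $w_{f,\epsilon}(X,x)$ it \emph{accepts} and plays $x$. Otherwise it plays a greedy arm.
\end{defn}

\begin{lem}\label{lem:gaps}
For every $x\in X$,
\begin{equation}\label{eq:gaps}
\Delta(X,x)\le2\hat\Delta_f(X,x)+4E_f(X),\qquad \hat\Delta_f(X,x)\le\tfrac32\Delta(X,x)+2E_f(X).
\end{equation}
If $f$ is $\epsilon$-accurate, then on a fresh context set both greedy play and $\mathrm{Soft}(f,\epsilon,\pi)$ have expected regret at most $6\epsilon$, for any $\pi$.
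\end{lem}
\begin{proof}
We drop $X$ from the notation. Let $x^*$ be an optimal arm and $\hat x$ a greedy arm. The definition of $E_f$ gives
\begin{align*}
\Delta(x)&\le f(x^*)-f(x)+2E_f+\tfrac12\Delta(x)\le\hat\Delta_f(x)+2E_f+\tfrac12\Delta(x),\\
\hat\Delta_f(x)&\le\Delta(x)-\Delta(\hat x)+2E_f+\tfrac12\Delta(x)+\tfrac12\Delta(\hat x).
\end{align*}
These imply \eqref{eq:gaps}. Since $w_{f,\epsilon}\hat\Delta_f\le\epsilon$, the arm played by either policy has expected estimated gap at most $\epsilon$. The first inequality in \eqref{eq:gaps} then bounds its expected regret by $2\epsilon+4\epsilon$.
\end{proof}

\subsection{The First Batch}

The first policy must be chosen with no knowledge of $\cD$. By Lemma~\ref{lem:spanner}, every context set $X$ has a list $z_1,\dots,z_{4r}\in X$ such that $xx^\top\preceq\sum_iz_iz_i^\top$ for all $x\in X$. Let $\pi^{\mathsf S}(X)$ choose a uniformly random entry of this list.

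\begin{lem}\label{lem:first}
The least-squares predictor from $n\ge1$ steps of $\pi^{\mathsf S}$ is $\sqrt{32dr/n}$-accurate.
\end{lem}
\begin{proof}
Let $\Lambda=\sum_tx_tx_t^\top$, and let $z_1,\dots,z_{4r}$ be the list of a fresh set $X$. By \eqref{eq:clip} and the property of the list,
\[
E_f(X)^2\le\sum_{i=1}^{4r}\min\{4,\ip{z_i}{\hat\theta-\theta}^2\}.
\]
By Lemma~\ref{lem:ls}(a), the expectation of the right side over the noises is at most $4\sum_i\min\{1,\sigma_\Lambda(z_i)\}$. A uniformly random $z_i$ has the same law as each $x_t$. Lemma~\ref{lem:loo} therefore gives $\E\,E_f(X)^2\le4\cdot4r\cdot2d/n$, and Jensen's inequality finishes the proof.
\end{proof}

\section{Learning the Distributional Design by Boosting}\label{sec:design}

In this section we fix an acceptance rule $w(X,x)\in[\omega,1]$, where $\omega>0$. When $X$ is clear, we write $\tilde x=\sqrt{w(X,x)}\,x$.

Let $\kappa=\min\{K,5^d\}$, so that $1\le\log\kappa\le3\ell$. By Lemma~\ref{lem:net}, each $X$ has a subset $Y(X)$ of size at most $\kappa$ such that
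\begin{equation}\label{eq:net}
\max_{x\in X}\sigma_A(\tilde x)\le4\max_{x\in Y(X)}\sigma_A(\tilde x)\qquad\text{for every }A\succeq0 .
\end{equation}

\paragraph{Our Algorithm: {\sc BoostedDesign}.} Algorithm~\ref{alg:boost} builds policies $q_1,\dots,q_N$ supported on $Y(X)$. It stores only the matrices $A_1,\dots,A_N$. For any set $X$, the distribution $q_j(X)$ is computed from $A_1,\dots,A_{j-1}$ by replaying the updates on $X$.

\begin{algorithm}[h]
\caption{{\sc BoostedDesign}}\label{alg:boost}
\KwIn{An acceptance rule $w$ and $m$ context sets}
$N\gets\lceil64\log\kappa\rceil$, $s\gets m/(4N)$, and let $q_1(X)$ be uniform on $Y(X)$\;
Draw independent $P_1,\dots,P_N\sim\mathrm{Poisson}(s)$. If $\sum_jP_j>m$, abort and return $q_1$\;
\For{$j\gets1,\dots,N$}{
Take the next $P_j$ unused input sets, and draw one arm from each using $q_j$\;
Let $A_j$ be the sum of $\tilde x\tilde x^\top$ over these arms\;
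Define $\lambda_j(X,x)=\min\{1,\sigma_{A_j}(\tilde x)\}$ and $Z_j(X)=\E_{x\sim q_j(X)}\lambda_j(X,x)$\;
Call $x\in Y(X)$ \emph{neglected} in round $j$ if $\lambda_j(X,x)>100Z_j(X)$\;
Define $q_{j+1}(X)$ from $q_j(X)$ by doubling the mass of the neglected arms and normalizing\;
}
\KwRet{$\pi=\frac12q_1+\frac1{2N}\sum_{j=1}^Nq_j$}
\end{algorithm}

\begin{thm}\label{thm:design}
Let $m\ge1$ and $n\ge m/\omega$ be integers. Let $\pi$ be the output of Algorithm~\ref{alg:boost} on $m$ independent samples from $\cD$. On each of $n$ further samples, draw a proposal from $\pi$ and accept it with probability $w$. Let $\Lambda$ be the sum of $xx^\top$ over the accepted proposals. For a fresh $X\sim\cD$, put
\[
V=n\max_{x\in X}w(X,x)\,\sigma_\Lambda(x).
\]
Then $\E\min\{V,m/\ell\}\le C_0d$, where $C_0=2^{31}$.
\end{thm}

By Markov's inequality, the theorem gives
\begin{equation}\label{eq:design}
\Pr[V\ge m/\ell]\le C_0h/m,\qquad \E\big[V\ind[V<m/\ell]\big]\le C_0d .
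\end{equation}
For $w\equiv1$, Jensen's inequality turns this into the bound stated in (C4):
\[
\E\min\Big\{1,\max_{x\in X}\sqrt{\ell\,\sigma_\Lambda(x)}\Big\}\le\sqrt{C_0h/n}+C_0h/m .
\]

We prove Theorem~\ref{thm:design} in four steps. The first three concern an \emph{ideal experiment}, in which the algorithm has an unlimited supply of samples and never aborts, and $\pi$ is run for an independent number $P\sim\mathrm{Poisson}(n/2)$ of steps.

Give each of these steps a label that records which component of $\pi$ it used. Label $0$ has probability $1/2$ and uses $q_1$. Each label $j\ge1$ has probability $1/(2N)$ and uses $q_j$. Let $\Lambda_j$ be the sum of $xx^\top$ over the accepted proposals with label $j$, and let $\Lambda^\circ=\sum_{j=0}^N\Lambda_j$. We will bound the expectation of
\[
U=\min\Big\{s,\ n\max_{x\in Y(X)}\sigma_{\Lambda^\circ}(\tilde x)\Big\}.
\]

Given $A_1,\dots,A_N$, Poisson splitting makes the data of different labels independent. The law of the data of label $j$ depends only on $A_1,\dots,A_{j-1}$. Let $\cH_j$ be the $\sigma$-field generated by $X$ and $A_1,\Lambda_1,\dots,A_j,\Lambda_j$. We obtain two independence properties.
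\begin{enumerate}
\item[(I1)] Given $\cH_{j-1}$, the matrix $A_j$ and the data of label $j$ are independent. They come from Poisson samples under $q_j$ of mean sizes $s$ and $n/(4N)$, respectively.
\item[(I2)] The matrix $\Lambda_0$ is independent of $\cH_N$.
\end{enumerate}

\paragraph{Step I: Every Arm Is Covered in Most Rounds.} Let $\bar Z=\frac1N\sum_jZ_j(X)$. Given $A_1,\dots,A_{j-1}$, the vector $\tilde x$ with $X\sim\cD$ and $x\sim q_j(X)$ is an independent copy of the vectors that form $A_j$. Lemma~\ref{lem:loo} gives $\E Z_j(X)\le2d/s$, and so
\begin{equation}\label{eq:zbar}
\E[s\bar Z]\le2d .
\end{equation}

By Markov's inequality, the arms neglected in round $j$ have $q_j(X)$-mass at most $1/100$. Start every arm of $Y(X)$ with weight $1$, and double its weight whenever it is neglected. The total weight grows by a factor of at most $1.01$ per round. Hence each arm is neglected in at most $\log\kappa+N\log1.01\le N/32$ rounds. Also, $Z_j(X)>32\bar Z$ in at most $N/32$ rounds. Therefore, for every $x\in Y(X)$,
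\begin{equation}\label{eq:covered}
\lambda_j(X,x)\le3200\bar Z\quad\text{in all but at most $N/16$ rounds $j$.}
\end{equation}

\paragraph{Step II: From the Training Data to the New Data.} Let $\eta=m/n\le\omega$. Call round $j$ \emph{faithful} for $x\in Y(X)$ if
\[
\sigma_{\Lambda_j}(\tilde x)\le4\eta\,\sigma_{A_j}(\tilde x).
\]
We claim that this has probability at least $1/4$ given $\cH_{j-1}$. The claim is trivial for $x=0$, so let $x\ne0$.

Keep each accepted proposal of label $j$ independently with probability $\eta/w\le1$, where $w$ is its acceptance probability. Let $A_j'$ be the sum of $\tilde z\tilde z^\top$ over the kept proposals $z$. A proposal is accepted and then kept with probability exactly $\eta$, whatever its value. The kept proposals thus form a Poisson sample under $q_j$ of mean size $\eta n/(4N)=s$. By (I1), $A_j$ and $A_j'$ are independent and identically distributed given $\cH_{j-1}$. By symmetry,
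\begin{equation}\label{eq:symmetry}
\Pr[\psi_{A_j}(\tilde x)>\psi_{A_j'}(\tilde x)\mid\cH_{j-1}]\le\tfrac12 .
\end{equation}
Given the data of label $j$, the mean of $A_j'$ is $\eta\Lambda_j$. By concavity, the conditional mean of $\psi_{A_j'}(\tilde x)$ is at most $\eta\psi_{\Lambda_j}(\tilde x)$. Markov's inequality gives
\begin{equation}\label{eq:concavity}
\Pr[\psi_{A_j'}(\tilde x)>4\eta\psi_{\Lambda_j}(\tilde x)\mid\cH_{j-1}]\le\tfrac14 .
\end{equation}
(If $\psi_{\Lambda_j}(\tilde x)=0$, then $\psi_{A_j'}(\tilde x)=0$ almost surely.) Outside the events in \eqref{eq:symmetry} and \eqref{eq:concavity} the round is faithful, which proves the claim.

Let $F\in\cH_N$ be the event that some $x\in Y(X)$ has fewer than $N/8$ faithful rounds. The Azuma--Hoeffding inequality and a union bound give
\begin{equation}\label{eq:fail}
\Pr[F\mid X]\le\kappa e^{-N/32}\le1/\kappa .
\end{equation}

Suppose that $F$ does not occur and that $3200\bar Z<1$. Fix $x\in Y(X)$. By \eqref{eq:covered}, at least $N/16$ rounds are faithful for $x$ and have $\sigma_{A_j}(\tilde x)\le3200\bar Z$. In each such round, \eqref{eq:order} gives $\tilde x\tilde x^\top\preceq12800\,\eta\bar Z\Lambda_j$. Summing over these rounds and using $n\eta/N=4s$, we get
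\[
n\sigma_{\Lambda^\circ}(\tilde x)\le16\cdot12800\cdot4s\bar Z\le2^{20}s\bar Z .
\]
If instead $3200\bar Z\ge1$, then $U\le s\le3200s\bar Z$. Together with \eqref{eq:zbar}, this shows
\begin{equation}\label{eq:good}
\E\big[U\ind[F^c]\big]\le2^{21}d .
\end{equation}

\paragraph{Step III: The Uniform Component Handles the Failures.} We have $\Lambda^\circ\succeq\Lambda_0$ and $s\le m\le nw(X,x)$. Hence
\[
U\le n\sum_{x\in Y(X)}w(X,x)\min\{1,\sigma_{\Lambda_0}(x)\}.
\]
By (I2), the right side is independent of $F$ given $X$. Using \eqref{eq:fail} and $|Y(X)|\le\kappa$, we obtain
\[
\E\big[U\ind[F]\big]\le n\,\E\,\E_{x\sim q_1(X)}\big[w(X,x)\min\{1,\sigma_{\Lambda_0}(x)\}\big]=n\,\E\min\{1,\sigma_{\Lambda_0}(z)\}.
\]
Here $z$ equals a fresh proposal from $q_1$ if that proposal is accepted, and $z=0$ otherwise. The matrix $\Lambda_0$ is formed from $\mathrm{Poisson}(n/4)$ independent copies of $z$. Lemma~\ref{lem:loo} gives
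\begin{equation}\label{eq:bad}
\E\big[U\ind[F]\big]\le8d .
\end{equation}

\paragraph{Step IV: Putting Things Together.} Run the actual and the ideal experiments on the same samples and coins. By Chebyshev's inequality, $\Pr[\sum_jP_j>m]\le1/m$ and $\Pr[P>n]\le2/n\le2/m$. Outside these two events, the experiments use the same policy and $\Lambda\succeq\Lambda^\circ$.

Since $N\le193\ell$, we have $m/\ell=4Ns/\ell\le772s$. So $\Lambda\succeq\Lambda^\circ$ and \eqref{eq:net} imply $\min\{V,m/\ell\}\le772U$. By \eqref{eq:good} and \eqref{eq:bad},
\[
\E\min\{V,m/\ell\}\le772(2^{21}+8)d+\frac m\ell\cdot\frac3m\le2^{31}d .
\]
This proves Theorem~\ref{thm:design}. \qed

\section{Putting Everything Together: the Sharp Batch Algorithm}\label{sec:main}

If $M=1$ or $T\le h$, any policy has regret at most $2T=2\Phi_M$. We therefore assume $M\ge2$ and $\tau>1$.

Let $M_0=\lceil\log\log(4\tau)\rceil\ge2$. Since $2^{M_0}-2\ge\log\tau$, Fact~\ref{fact:rate}(a) gives
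\begin{equation}\label{eq:M0}
\Phi_{M_0}\le2\sqrt{hT}\le2\Phi_M .
\end{equation}
When $M>M_0$ we use only $M_0$ batches. So we also assume $M\le M_0$.

Take $a,b,u_k$ from Fact~\ref{fact:rate}. For $1\le k<M$, the accuracy we aim for after batch $k$ is
\[
\epsilon_k=2/v_k,\qquad\text{where}\quad v_k=\max\{1,\ 2^{k-M}u_{k+1}/a\}.
\]
Note that $2\ge\epsilon_1\ge\dots\ge\epsilon_{M-1}$. Define
\[
m(\epsilon)=\lceil8C_0h/\epsilon\rceil,\qquad n(\epsilon)=\lceil64C_0h/\epsilon^2\rceil .
\]
Let $m_k=m(\epsilon_k)$ and $n_k=n(\epsilon_k)$ for $2\le k<M$, and let $m_M=0$. Let $n_1=\lceil32dr/\epsilon_1^2\rceil$ if $v_1>1$, and $n_1=0$ otherwise. These numbers depend only on $d,K,T,M$, so Algorithm~\ref{alg:main} has a static grid. The algorithm stops as soon as $T$ steps have been played.

\begin{algorithm}[h]
\caption{{\sc BatchBoost}}\label{alg:main}
$\chi_1\gets\pi^{\mathsf S}$\;
\For{$k\gets1,\dots,M-1$}{
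Play the policy $\chi_k$ for a batch of $n_k+m_{k+1}$ steps\;
Let $f_k$ be the least-squares predictor of the first $n_k$ steps of this batch\;
\If{$k<M-1$}{
Run Algorithm~\ref{alg:boost} with the rule $w_{f_k,\epsilon_k}$ on the last $m_{k+1}$ context sets of this batch, and call the output $\pi_{k+1}$\;
$\chi_{k+1}\gets\mathrm{Soft}(f_k,\epsilon_k,\pi_{k+1})$\;
}
}
In batch $M$, play greedily with respect to $f_{M-1}$ for all remaining steps\;
\end{algorithm}

By Lemmas~\ref{lem:spanner} and~\ref{lem:net}, the algorithm needs $\mathrm{poly}(d,K,T)$ linear-algebra operations and linear programs of polynomial size.

\begin{thm}\label{thm:main}
For all $d,T,M\ge1$ and $K\ge2$, the learner described above uses a static grid of at most $M$ batches and has regret $R^T=O(\Phi_M)$ on every instance.
\end{thm}

The proof rests on the following lemma, which shows how one batch improves the accuracy.

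\begin{lem}\label{lem:step}
Let $0<\epsilon'\le\epsilon\le2$, and let $f$ be $\epsilon$-accurate. Let $\pi$ be the output of Algorithm~\ref{alg:boost} with the rule $w_{f,\epsilon}$, on $m(\epsilon')$ samples from $\cD$ that are independent of $f$. Then the least-squares predictor $f'$ from $n(\epsilon')$ fresh steps of $\mathrm{Soft}(f,\epsilon,\pi)$ is $\epsilon'$-accurate.
\end{lem}
\begin{proof}
Write $m=m(\epsilon')$, $n=n(\epsilon')$ and $w=w_{f,\epsilon}$. We have $w\ge\epsilon/4$ and $n\epsilon/4\ge16C_0h/\epsilon'\ge m$. So Theorem~\ref{thm:design} applies conditionally on $f$, and \eqref{eq:design} holds for a fresh $X$.

Condition on everything except the noises of the $n$ steps. This fixes $X$, $V$ and the arms played. The Gram matrix of the arms played dominates the matrix $\Lambda$ of the accepted proposals. Let $G$ be the variable of Lemma~\ref{lem:ls}(b), whose conditional second moment is at most $5\ell$. If $V<m/\ell$, then for every $x\in X$,
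\begin{align*}
|f'(x)-\ip{x}{\theta}|&\le G\sqrt{\frac{V}{n\,w(X,x)}}\le\frac{2G^2V}{\epsilon'n}+\frac{\epsilon'}8\Big(1+\frac{\hat\Delta_f(X,x)}{\epsilon}\Big)\\
&\le\frac{2G^2V}{\epsilon'n}+\frac{\epsilon'}8+\frac{\epsilon'}{4\epsilon}E_f(X)+\frac3{16}\Delta(X,x).
\end{align*}
The second inequality is AM--GM, and the third uses \eqref{eq:gaps} and $\epsilon'\le\epsilon$. The last term is absorbed by the offset in $E_{f'}(X)$. If $V\ge m/\ell$, we use $E_{f'}(X)\le2$. Taking expectations and applying \eqref{eq:design},
\[
\E\,E_{f'}(X)\le\frac{10C_0h}{\epsilon'n}+\frac{\epsilon'}8+\frac{\epsilon'}4+\frac{2C_0h}m\le\Big(\frac{10}{64}+\frac18+\frac14+\frac14\Big)\epsilon'\le\epsilon' .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Gaps are nonnegative, so we may bound the regret as if the first $M-1$ batches were completed and the last batch had length $T$.

The predictor $f_1$ is $\epsilon_1$-accurate. This follows from Lemma~\ref{lem:first} if $v_1>1$, and from $E_{f_1}\le2$ otherwise. The last $m_{k+1}$ context sets of batch $k$ are independent of $f_k$. By Lemma~\ref{lem:step} and induction, $f_k$ is $\epsilon_k$-accurate for every $k<M$. Lemma~\ref{lem:gaps} now gives
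\begin{align*}
R^T&\le2(n_1+m_2)+6\sum_{k=2}^{M-1}\epsilon_{k-1}(n_k+m_{k+1})+6\epsilon_{M-1}T\\
&\le O(h)\cdot\Big(\ind[v_1>1]\,\beta v_1^2+v_{M-1}+\frac{\tau}{v_{M-1}}+\sum_{k=2}^{M-1}\frac{v_k^2}{v_{k-1}}+\sum_{k=2}^{M-2}\frac{v_{k+1}}{v_{k-1}}\Big).
\end{align*}
We bound the terms in the bracket using Fact~\ref{fact:rate}.
\begin{itemize}
\item If $v_1>1$, then $u_2>a$. Hence $v_1\le u_2/a=\sqrt{a/\beta}$, and $\beta v_1^2\le a$.
\item Since $v_{M-1}=\max\{1,\tau/(2a)\}$, we have $v_{M-1}\le a$ and $\tau/v_{M-1}\le2a$.
\item For $k\ge2$, either $v_k=1$, or $v_k^2/v_{k-1}\le2^{k-M+1}u_{k+1}^2/(au_k)=2^{k-M+1}a$. The first sum is thus at most $M+2a$.
\item For $k\ge2$, we have $v_{k+1}/v_{k-1}\le4u_{k+2}/u_k=4b^{3\cdot2^{-k-1}}\le4a^{3/4}$, because $b\le a^2$. The second sum is thus at most $4Ma^{3/4}$.
\end{itemize}
Finally, $M\le M_0\le1+\log\log(4a^2)=O(a^{1/4})$. The bracket is therefore $O(a)$, and $R^T=O(ha)=O(\Phi_M)$.
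\end{proof}

\section{Lower Bounds for Adaptive Grids}\label{sec:lb}

\begin{thm}\label{thm:lb}
Let $d,T,M\ge1$ and $K\ge2$. For every $M$-batch learner with an adaptive grid, there is an instance with standard Gaussian noise on which $R^T=\Omega(\Phi_M)$. If $T\ge d^5$, the instance can be chosen so that $\theta$ and all context vectors have Euclidean norm at most $1$.
\end{thm}

We first describe the instances and recall the bound that holds without a batch constraint. We then analyze a single coordinate, and finally combine the coordinates.

\subsection{The Instances and the Unconstrained Bound}

\paragraph{Cube Coordinates.} Let $L=\min\{\lfloor\log K\rfloor,\lceil d/2\rceil\}$ and $J=\lfloor\lceil d/2\rceil/L\rfloor$. The first $JL$ coordinates are the \emph{cube coordinates}, and we split them into $J$ blocks of size $L$. Since $JL\ge d/4$ and $L\ge\ell/2$, we have $JL^2\ge h/8$.

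\paragraph{Decoys and Targets.} If $d\ge8$, let $\rho=\min\{K,\lfloor d/4\rfloor\}\ge\max\{2,r/8\}$. Among the last $\lfloor d/2\rfloor$ coordinates, choose a uniformly random set $H$ of $\rho-1$ \emph{decoys}. The other $d'=\lfloor d/2\rfloor-\rho+1\ge d/4$ of these coordinates are the \emph{targets}.

\paragraph{Context Sets.} With probability $1/2$, the context set consists of all $0/1$ vectors supported on a uniformly random block. The coordinates of that block are then \emph{active}. Otherwise the context set is $\{e_j:j\in H\cup\{i\}\}$ for a uniformly random target $i$, which is then active. If $d<8$, this second kind of set is replaced by $\{0\}$. At each step, a cube coordinate is active with probability $\alpha=1/(2J)$, and a target is active with probability $\alpha'=1/(2d')$.

\paragraph{Regret of a Coordinate.} We will have $|\theta_i|\le1/L$ on cube coordinates, $|\theta_i|\le1$ on targets, and $\theta_i=0$ elsewhere. Mean rewards then lie in $[-1,1]$. The learner \emph{errs} on an active coordinate $i$ if $\theta_i>0$ and $x_t(i)=0$, or if $\theta_i<0$ and $x_t(i)=1$. Let $R_i$ be $|\theta_i|$ times the number of errors on $i$. Then $\sum_t\Delta(X_t,x_t)=\sum_iR_i$.

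\paragraph{Change of Measure.} Our priors make the coordinates of $\theta$ independent given $H$, and the cube coordinates independent of $H$. Let $i$ be a cube coordinate, or else fix $H$ and let $i$ be a target. Write $\Pr_z$ and $\E_z$ for the law of the game in which $\theta_i=z$ and the remaining parameters are drawn from the prior.

Let $\cF_t$ be generated by those remaining parameters, the seed, all $T$ context sets, and $y_1,\dots,y_t$. For a stopping time $S\le T$, put $I=\E_0\sum_{t\le S}x_t(i)^2$. By the chain rule, the Kullback--Leibler divergence of $\Pr_0$ with respect to $\Pr_z$ on $\cF_S$ is $z^2I/2$. Pinsker's inequality gives
\begin{equation}\label{eq:tv}
|\Pr\nolimits_z[B]-\Pr\nolimits_0[B]|\le|z|\sqrt I/2\qquad\text{for all }B\in\cF_S .
\end{equation}

The next bound is standard, and we include the proof for completeness.

\begin{lem}\label{lem:assouad}
Every learner, with any number of batches, has regret $\Omega(\min\{T,\sqrt{hT}\})$ on some instance.
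\end{lem}
\begin{proof}
Let $\delta=\min\{1/L,1/(2\sqrt{\alpha T})\}$. Draw the cube coordinates of $\theta$ uniformly from $\{\pm\delta\}$, and set the others to $0$. Fix a cube coordinate $i$ and a step $t$, and condition on $i$ being active at $t$. Inequality \eqref{eq:tv} holds for this conditional law, with $S=t-1$ and $I\le\alpha T$. So passing from $\theta_i=0$ to $\theta_i=\pm\delta$ changes the probability of $x_t(i)=1$ by at most $1/4$. Averaged over the sign, the learner errs with probability at least $1/4$. The average regret is therefore at least
\[
JL\cdot\alpha T\cdot\frac\delta4=\frac{TL\delta}8\ge\frac T8\min\Big\{1,\frac14\sqrt{h/T}\Big\}.\qedhere
\]
\end{proof}

\subsection{Lower Bound for a Single Coordinate}

Consider the two instances with the fixed set $\{0,e_1\}$ and $\theta=\pm e_1$. On one of them,
\begin{equation}\label{eq:firstbatch}
R^T\ge\E[\cT_1]/2 .
\end{equation}
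This proves $R^T=\Omega(\Phi_M)$ for $M=1$. Lemma~\ref{lem:assouad} proves it when $T\le h$ or $\Phi_M<128h$. From now on we assume $M\ge2$, $\tau>1$ and $a\ge128$, in the notation of Fact~\ref{fact:rate}.

\paragraph{Thresholds.} Let $t_0=0$. For $1\le k\le M$, let
\[
p_k=2^{k-M-1},\qquad t_k=(2p_k)^{-6}hu_k,\qquad B_k=\{\cT_{k-1}\le t_{k-1}\text{ and }\cT_k\ge t_k\}.
\]
Note that $\sum_kp_k<1$ and $t_M=T$. There is always a first $k$ with $\cT_k\ge t_k$, and $B_k$ holds for that $k$. So the events $B_k$ cover the sample space. From $hu_k\ge\Phi_M$, $2p_k\le1$ and $2p_{k-1}=p_k$, we get
\begin{equation}\label{eq:thresholds}
p_kt_k\ge\frac{\Phi_M}2,\qquad p_k^2t_k\ge\frac{\Phi_M}4,\qquad p_k^3t_k\sqrt{\frac h{t_{k-1}}}=\frac{hu_k}{64\sqrt{u_{k-1}}},
\end{equation}
where the last identity is for $k\ge2$.

\begin{lem}\label{lem:coordinate}
Let $i$ be as in \eqref{eq:tv}, and let $\alpha_i$ be the probability that $i$ is active. Let $2\le k\le M$ and $\delta>0$. Define $I$ using $S=\min\{\cT_{k-1},\lfloor t_{k-1}\rfloor\}$. Then $B_k\in\cF_S$, and
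\[
\frac{\E_\delta R_i+\E_{-\delta}R_i}2\ge\frac{\delta\alpha_it_k}8\Big(\Pr\nolimits_0[B_k]-\frac{p_k}8-\delta\sqrt I\Big).
\]
\end{lem}
\begin{proof}
Each $\cT_j\ge\cT_{j-1}$ is $\cF_{\cT_{j-1}}$-measurable, so the grid points and $S$ are stopping times. The event $\{\cT_{k-1}\le t_{k-1}\}=\{\cT_{k-1}=S\}$ lies in $\cF_S$. On this event, $\cF_S$ determines $\cT_k$ and all arms played up to time $\cT_k$. In particular, $B_k\in\cF_S$.

If $t_k>T$, then $B_k$ is empty and the inequality is trivial. Otherwise, for $c\in\{0,1\}$, let $Q_c$ count the steps $t\le\lceil t_k\rceil$ at which $i$ is active and $x_t(i)=c$. The events $B^{(c)}=B_k\cap\{Q_c\ge\alpha_it_k/4\}$ lie in $\cF_S$.

The sum $Q_0+Q_1$ is binomial with mean at least $\alpha_it_k$. By $\alpha_i\ge1/(2d)$ and \eqref{eq:thresholds}, we have $\alpha_it_k\ge a/(4p_k)\ge32/p_k$. Chebyshev's inequality gives
\[
\Pr\nolimits_0[Q_0+Q_1<\alpha_it_k/2]\le\frac4{\alpha_it_k}\le\frac{p_k}8 .
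\]
Hence $\Pr_0[B^{(0)}]+\Pr_0[B^{(1)}]\ge\Pr_0[B_k]-p_k/8$. By the definition of an error,
\[
\E_\delta R_i+\E_{-\delta}R_i\ge\frac{\delta\alpha_it_k}4\big(\Pr\nolimits_\delta[B^{(0)}]+\Pr\nolimits_{-\delta}[B^{(1)}]\big).
\]
Applying \eqref{eq:tv} to both events proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{The Prior.} Define
\[
\delta_k=\min\Big\{\frac1L,\frac{p_k}{4\sqrt{\alpha t_{k-1}}}\Big\}\quad(2\le k\le M),\qquad \delta'=\min\Big\{1,\frac{p_2}{12}\sqrt{\frac{\rho}{\alpha't_1}}\Big\}.
\]
Each cube coordinate independently chooses level $k\in\{2,\dots,M\}$ with probability $p_k/2$, and is then uniform on $\{\pm\delta_k\}$. With the remaining probability, which exceeds $1/2$, it equals $0$. Each target is independently uniform on $\{\pm\delta'\}$.

Below, $\Pr$ and $\E$ without a subscript include the prior. It suffices to bound the average regret from below, and we distinguish three cases.

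\paragraph{Case 1: $\Pr[B_1]\ge p_1$.} The event $B_1$ depends only on the seed. By \eqref{eq:firstbatch} and \eqref{eq:thresholds}, some instance has $R^T\ge p_1t_1/2\ge\Phi_M/4$.

\paragraph{Case 2: $d\ge8$ and $\Pr[B_2]\ge p_2/2$.} Fix $H$ and a target $i$. Let $I_{H,i}$ be the quantity $I$ of Lemma~\ref{lem:coordinate} for $k=2$. By \eqref{eq:tv}, $\Pr_0[B_2]\ge\Pr[B_2\mid H]-\delta'\sqrt{I_{H,i}}/2$. The lemma then gives
\begin{equation}\label{eq:target}
\E[R_i\mid H]\ge\frac{\delta'\alpha't_2}8\Big(\Pr[B_2\mid H]-\frac{p_2}8-\frac32\delta'\sqrt{I_{H,i}}\Big).
\end{equation}

Now let $H$ be random and let $i$ be a uniformly random target. Given the set $H\cup\{i\}$, the index $i$ is uniform among its $\rho$ elements. The first policy depends only on the seed, so on this context set it plays $e_i$ with average probability $1/\rho$. The average of $I_{H,i}$ is therefore at most $\alpha't_1/\rho$.

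Sum \eqref{eq:target} over the $d'$ targets, average over $H$, and apply Jensen's inequality. This yields
\[
\E\sum_iR_i\ge\frac{\delta't_2}{16}\Big(\frac{p_2}2-\frac{p_2}8-\frac{p_2}8\Big)=\frac{p_2\delta't_2}{64}.
\]
If $\delta'=1$, this is $\Omega(\Phi_M)$ by \eqref{eq:thresholds}. Otherwise we use $\rho/\alpha'\ge dr/16=\beta h/16$, together with \eqref{eq:thresholds} and Fact~\ref{fact:rate}(b):
\[
p_2\delta't_2\ge\frac{p_2^2t_2}{48}\sqrt{\frac{\beta h}{t_1}}\ge\frac{hu_2\sqrt{\beta/a}}{48\cdot64}\ge\frac{\Phi_M}{48\cdot64}.
\]

\paragraph{Case 3: Neither of the Above.} Fix a cube coordinate $i$. We have $\Pr_0[B_1]=\Pr[B_1]<p_1$. If $d\ge8$, we also have $\Pr_0[B_2]\le2\Pr[B_2]<p_2$, because $\theta_i=0$ with probability at least $1/2$.

The events $B_k$ cover the sample space and $\sum_kp_k<1$. So there is an index $k$, which may depend on $i$, with $\Pr_0[B_k]\ge p_k$. Either $k\ge3$, or $k=2$ and $\beta\le d<8$. In both cases Fact~\ref{fact:rate}(b) gives $u_k\ge a\sqrt{u_{k-1}/8}$.

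Apply Lemma~\ref{lem:coordinate} with $\delta=\delta_k$. Here $I\le\alpha t_{k-1}$, so $\delta_k\sqrt I\le p_k/4$. Coordinate $i$ chooses level $k$ with probability $p_k/2$, and hence
\[
\E R_i\ge\frac{p_k}2\cdot\frac{\delta_k\alpha t_k}8\cdot\frac{p_k}2=\frac{p_k^2t_k\cdot L\delta_k}{64JL}\ge\frac1{64JL}\min\Big\{p_k^2t_k,\ \frac{p_k^3t_k}8\sqrt{\frac h{t_{k-1}}}\Big\}=\Omega\Big(\frac{\Phi_M}{JL}\Big).
\]
The second inequality uses $JL^2\ge h/8$, and the last step uses \eqref{eq:thresholds}. Summing over the $JL$ cube coordinates gives average regret $\Omega(\Phi_M)$.

\paragraph{Unit Norms.} Divide the cube coordinates of all context vectors by $\sqrt L$, and multiply those of $\theta$ by $\sqrt L$. This gives an equivalent game in which all context vectors have norm at most $1$. In Lemma~\ref{lem:assouad}, it gives $\|\theta\|_2^2\le d^2/(2T)$. For the prior above, $t_k\ge\Phi_M$ and $p_k\le1/2$ give
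\[
\|\theta\|_2^2\le\frac{d^2}{32\Phi_M}+\frac{d^3}{288\Phi_M}.
\]
Both bounds are at most $1$ when $T\ge d^5$, the second because $\Phi_M\ge\sqrt{hT}\ge d^3$. The instances in \eqref{eq:firstbatch} need no rescaling. This completes the proof of Theorem~\ref{thm:lb}. \qed

\subsection{Consequences}

\begin{cor}\label{cor:loglog}
Let $T>h$. The minimax regret without a batch constraint is $\Theta(\sqrt{hT})$, and this order is attained with $\lceil\log\log(4\tau)\rceil$ batches on a static grid. For every constant $C$, a learner with worst-case regret at most $C\sqrt{hT}$ needs at least $\log\log\tau-C'$ batches, where $C'$ depends only on $C$.
\end{cor}
\begin{proof}
The first statement follows from Theorem~\ref{thm:main}, \eqref{eq:M0} and Lemma~\ref{lem:assouad}. For the second, Theorem~\ref{thm:lb} and Fact~\ref{fact:rate}(a) give $\tau^{1/(2^{M+1}-2)}=O(C)$. This also holds for $M=1$, where $\Phi_1=T$. Taking logarithms twice proves the claim.
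\end{proof}

\begin{cor}\label{cor:aware}
Let $T>h$. In the context-aware model, the minimax regret with $M$ batches is $\Theta\big(h\,\tau^{1/(2-2^{1-M})}\big)$, for both static and adaptive grids.
\end{cor}
\begin{proof}
The stated rate is $\Phi_M$ with $\beta$ replaced by $1$. Make this replacement in all definitions. Fact~\ref{fact:rate} remains valid.

For the upper bound, only the first batch changes. It now has $m(\epsilon_1)+n(\epsilon_1)+m_2$ steps. Let $f_0\equiv0$, which is $2$-accurate. Learn $\pi_1$ with the rule $w_{f_0,2}\equiv1$ from the first $m(\epsilon_1)$ context sets, which are visible in advance. Play $\pi_1$, and fit $f_1$ on the next $n(\epsilon_1)$ steps. By Lemma~\ref{lem:step}, $f_1$ is $\epsilon_1$-accurate. These steps cost $O(hv_1^2)=O(ha)$, and the rest of the proof of Theorem~\ref{thm:main} is unchanged.

For the lower bound, $\cF_0$ already contains all context sets. So only Case~2 uses the fact that the first policy does not depend on them. Omit that case. Now $u_2=a\sqrt{u_1}$, so the argument of Case~3 covers $k=2$ for every $d$.
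\end{proof}

\appendix

\section{Technical Lemmas}

The lemmas below are known or routine. We prove them in the forms used above.

\subsection{Leverage Scores and Least Squares}

\begin{lem}[Leave-one-out bound; cf.\ \cite{FW,CLM}]\label{lem:loo}
Let $z_0,z_1,\dots$ be i.i.d.\ vectors in $\R^d$, and let $A=\sum_{i=1}^nz_iz_i^\top$. Then $\E\min\{1,\sigma_A(z_0)\}\le2d/(n+1)$. If $n$ is an independent Poisson variable with mean $s>0$, this expectation is at most $2d/s$.
\end{lem}
\begin{proof}
Let $B=A+z_0z_0^\top$ and $\lambda=\sigma_B(z_0)$. Since $\sum_{i=0}^n\sigma_B(z_i)=\operatorname{rank}B\le d$, symmetry gives $\E\lambda\le d/(n+1)$. By \eqref{eq:order}, $(1-\lambda)z_0z_0^\top\preceq\lambda A$, so $\sigma_A(z_0)\le2\lambda$ whenever $\lambda\le1/2$. Hence $\min\{1,\sigma_A(z_0)\}\le2\lambda$ in all cases. For Poisson $n$, use $\E[1/(n+1)]=(1-e^{-s})/s$.
\end{proof}

\begin{lem}\label{lem:ls}
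Fix $x_1,\dots,x_n\in\R^d$ and a set $X$ of at most $K$ vectors. Let $\Lambda=\sum_tx_tx_t^\top$ and $\hat\theta=\Lambda^+\sum_t(\ip{x_t}{\theta}+\xi_t)x_t$.
\begin{enumerate}
\item[(a)] For every $x$, $\E\ip{x}{\hat\theta-\theta}^2\le\sigma_\Lambda(x)$.
\item[(b)] There is a random variable $G\ge0$ with $\E G^2\le5\ell$ such that $|\ip{x}{\hat\theta-\theta}|\le G\sqrt{\sigma_\Lambda(x)}$ for all $x\in X$ with $\sigma_\Lambda(x)<\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\zeta=\sum_t\xi_tx_t$. For $x$ in the range of $\Lambda$, we have $\ip{x}{\hat\theta-\theta}=x^\top\Lambda^+\zeta$. This variable is sub-Gaussian with variance proxy $\sum_t(x^\top\Lambda^+x_t)^2=\sigma_\Lambda(x)$, which proves (a).

Let $G$ be the least nonnegative number for which the inequalities in (b) hold. A union bound gives $\Pr[G^2>z]\le2Ke^{-z/2}$, so $\E G^2\le2\ln(2K)+2\le5\log K$. By Cauchy--Schwarz, also $G^2\le\zeta^\top\Lambda^+\zeta$, whose expectation is at most $d$.
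\end{proof}

\subsection{Small Representative Subsets}

\begin{lem}[Volumetric spanners; cf.\ \cite{HK,BMV}]\label{lem:spanner}
Every nonempty $X\subset\R^d$ with $|X|\le K$ has a list $z_1,\dots,z_{4r}\in X$, with repetitions allowed, such that $xx^\top\preceq\sum_iz_iz_i^\top$ for all $x\in X$. The list can be found with $\mathrm{poly}(d,K)$ operations.
\end{lem}
\begin{proof}
The case $X=\{0\}$ is trivial. Otherwise work in the span of $X$, whose dimension is at most $r$. Start with a spanning list of length $4r$, and let $A=\sum_iz_iz_i^\top$.

If some $x\in X$ has $\sigma_A(x)>1$, append it to the list. This more than doubles $\det A$. For the new matrix, the $4r+1$ values $\sigma_A(z_i)$ sum to at most $r$, so one of them is below $1/4$. Deleting that entry multiplies the determinant by more than $3/4$. Each swap thus gains a factor of more than $3/2$, and the process stops. By \eqref{eq:order}, the final list has the required property.

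For the running time, let the initial list contain the basis chosen by Gram--Schmidt with largest-residual pivoting. In the resulting orthonormal coordinates, the $j$-th entry of any $x\in X$ is bounded in absolute value by the $j$-th pivot. So every basis in $X$ has volume at most $r!$ times that of the chosen one. By the Cauchy--Binet formula, $\det A$ can grow by a factor of at most $2^{4r}(r!)^2$. There are therefore $O(r\log(2r))$ swaps.
\end{proof}

\begin{lem}\label{lem:net}
Let $X$ be a finite nonempty set, and associate a vector $\tilde x\in\R^d$ with each $x\in X$. There is a subset $Y(X)\subseteq X$ of size at most $5^d$ that satisfies \eqref{eq:net}. It can be found by solving $O(|X|^2)$ linear programs.
\end{lem}
\begin{proof}
Equip the span of the vectors $\tilde x$ with the norm whose unit ball is $\operatorname{conv}\{\pm\tilde x:x\in X\}$. Evaluating this norm is a linear program. Scan $X$ in a fixed order, and keep $x$ if $\tilde x$ is at distance more than $1/2$ from all vectors kept so far.

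The balls of radius $1/4$ around the kept vectors are disjoint and lie in the ball of radius $5/4$. So at most $5^d$ vectors are kept. Every $\tilde x$ is within distance $1/2$ of a kept vector. Hence, for every $v\in\R^d$,
\[
\max_{x\in X}|\ip{v}{\tilde x}|\le\max_{x\in Y(X)}|\ip{v}{\tilde x}|+\frac12\max_{x\in X}|\ip{v}{\tilde x}| .
\]
Rearranging, squaring, and taking the supremum over all $v$ with $v^\top Av\le1$ gives \eqref{eq:net}.
\end{proof}

\end{document}
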